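\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\DeclarePairedDelimiter\ket{\lvert}{\rangle}
\DeclarePairedDelimiter\bra{\langle}{\rvert}
\newcommand{\ketbra}[2]{\ket{#1}\bra{#2}}
\newcommand{\C}{\mathbb C}
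\newcommand{\F}{\mathbb F}
\newcommand{\T}{\mathbb T}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\XOR}{\mathrm{XOR}}
\newcommand{\calA}{\mathcal A}
\newcommand{\calC}{\mathcal C}
\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calH}{\mathcal H}
\newcommand{\calK}{\mathcal K}
\newcommand{\calM}{\mathcal M}
\newcommand{\calS}{\mathcal S}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\title{Uncomputation Characterizes Quantum Query Speedups\\ for Bitwise Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which imperfect oracles support quantum query speedups, in the setting where each input bit is held by its own black box. A box may add an unknown phase, return garbage, keep a private memory, and come with or without an inverse. An algorithm must succeed for every allowed choice of boxes. To each such model we attach an \emph{uncomputation bias} $\Delta_q\in[0,1]$. It measures how well $q$ calls to a single box can write its bit into the sign of an amplitude while restoring everything else. Let $\Delta=\lim_q\Delta_q$. For every fixed model, we prove the following about the bounded-error query complexity of partial Boolean functions.
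\begin{itemize}
\item \textbf{No speedup:} If $\Delta=0$, then every problem needs at least as many quantum queries as classical randomized queries.
\item \textbf{Exponential speedup:} If $\Delta>0$, then some problem on $N$ bits is solved with $O(1)$ queries and needs $\Omega(N^{1/3})$ classical queries. Hence a model that saves one query on one problem already has an exponential speedup.
\item \textbf{Full quantum power:} The model matches the standard quantum model up to polynomial overhead if and only if $1-\Delta_q$ decays polynomially in $q$. If $\Delta<1$, then the worst-case overhead is at least exponential.
\end{itemize}
For forward-only oracles masked by unknown phases from a closed subset of the circle of normalized measure $\lambda$, we show that $\Delta=\cos(\pi\lambda/(1+\lambda))$. The full circle is the mask behind the junta lower bound of Bao, Gao, and Yao.

Our lower bounds rest on a classical simulation that is exact whenever the boxes have matching moments, and on a perfect XOR lemma for the uncomputation bias.
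\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}\label{sec:intro}

Quantum query complexity counts how often an algorithm must consult its input. The usual oracle writes the requested bit into a sign and leaves no other trace. An oracle built from a subroutine or a physical device is rarely so clean. It may multiply its answer by an unknown phase, return garbage, or disturb a memory that the algorithm cannot reach. If the device can be run backwards, uncomputation removes these traces~\cite{Ben73,BBBV97}. If it cannot, some quantum speedups are lost.

Junta testing shows how large the loss can be. Bao, Gao, and Yao~\cite{BGY26} prove that, at constant distance, testing $k$-junta unitaries takes $\Theta(\sqrt k)$ queries with inverse access and $\Theta(k/\log k)$ queries without it. Their lower bound gives each address a uniformly random phase and an independent random label. They show that forward queries to this ensemble are worth exactly as much as classical samples. Earlier, Tang and Wright~\cite{TW25} used random phases to show that amplitude amplification and estimation need inverses in high dimension. They read their result as evidence of a dichotomy between models in which speedups are rare and models in which they are plentiful.

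These results concern particular problems and particular random ensembles. They do not identify the feature of an oracle that produces a speedup. Inverse access cannot be that feature, since some speedups survive without it~\cite{HRY25,WCC26}. The results also leave room for oracles that give only mild speedups. And they leave open whether an algorithm can recover full quantum power from an oracle whose individual queries cannot be cleaned, for example by correcting errors across many addresses. We therefore ask:
\begin{center}
\emph{Which oracles support a quantum speedup, and which support full quantum power?}
\end{center}

We answer both parts for all oracles in which each input bit is held by its own black box. Both answers depend on one sequence of numbers, defined by experiments on a single box, that measures how well the box can be uncomputed.

\subsection{Main results}

A \emph{box} is an isometry acting on a target register and a private memory. It is \emph{memoryless} if it is a unitary on the target alone. A \emph{bitwise oracle model} $\calM$ specifies a set $\calK_0$ of boxes that encode $0$ and a set $\calK_1$ of boxes that encode $1$. An oracle for $f\in\{0,1\}^N$ places an arbitrary box from $\calK_{f(x)}$ at each address $x$, and addresses may be queried in superposition (Definition~\ref{def:model}). No inverse is supplied unless the boxes include one. For a partial Boolean function $F$, let $Q_\calM(F)$ be its bounded-error query complexity in this model. Let $R(F)$ and $Q(F)$ be its randomized and standard quantum query complexities.

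Consider a circuit $C$ that makes $q$ controlled calls to one box $B$. Its \emph{return amplitude} $\alpha_C(B)$ is the amplitude with which all registers, including the memory, end in their initial state. The \emph{uncomputation bias} is
\[
\Delta_q=\sup_C\ \inf_{B_0\in\calK_0,\,B_1\in\calK_1}\ \frac12\Real\bigl(\alpha_C(B_0)-\alpha_C(B_1)\bigr),
\qquad
\Delta=\lim_{q\to\infty}\Delta_q .
\]
The standard oracle has $\Delta_1=1$. A box can reveal its bit with certainty and still have $\Delta=0$.

\begin{theorem}[Zero--one law, informal version of Theorem~\ref{thm:zero-one}]\label{thm:main-zero-one}
Fix a bitwise oracle model $\calM$. If $\Delta=0$, then $Q_\calM(F)\ge R(F)$ for every partial Boolean function $F$. If $\Delta>0$, then for infinitely many $N$ there is a partial function $F$ on $N$ bits with $Q_\calM(F)=O(1)$ and $R(F)=\Omega(N^{1/3})$.
\end{theorem}

The first case loses no constant factor. Thus no bitwise model has only polynomial speedups. If it saves a single query on a single problem, then it has a speedup that is exponential in the address length.

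The law has a quantitative form whose constants do not depend on the model. This form applies to boxes whose dimension grows with the input.

\begin{theorem}[Quantitative law, informal version of Theorem~\ref{thm:robust} and Proposition~\ref{prop:speedup-upper}]\label{thm:main-robust}
In every bitwise oracle model, an algorithm that computes $F$ with $q$ queries can be replaced by a classical algorithm with $q$ queries. For any $\delta>\Delta_q$, the error increases by at most $\sqrt{8q^3\delta}$. Conversely, if $\Delta_q>\beta>0$, then $O(q\beta^{-4}\log(2/\beta))$ queries solve problems of arbitrarily large randomized complexity.
\end{theorem}

We next compare a model with the standard quantum model. Define its \emph{overhead} by
\[
\omega_\calM(t)=\sup\{Q_\calM(F)\colon Q(F)\le t\}.
\]

\begin{theorem}[Full quantum power, informal version of Theorem~\ref{thm:overhead}]\label{thm:main-overhead}
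Fix a bitwise oracle model $\calM$. The overhead $\omega_\calM$ is polynomially bounded if and only if $1-\Delta_q=O(q^{-a})$ for some $a>0$. If $\Delta<1$, then $\omega_\calM(t)\ge2^{\Omega(t)}$. If the boxes are memoryless and $\Delta>0$, then $\omega_\calM(t)\le2^{O(t\log t)}$.
\end{theorem}

The first statement is a converse to the subroutine theorem of~\cite{BBBV97}. If polynomial overhead can be achieved by any method, even one tailored to each problem, then it can be achieved by cleaning each query separately. Table~\ref{tab:classes} lists the three resulting classes of models.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}lll@{}}
\toprule
Bias & Compared with classical queries & Overhead $\omega_\calM(t)$ for large $t$\\
\midrule
$\Delta=0$ & $Q_\calM(F)\ge R(F)$ for every $F$ & infinite\\
$0<\Delta<1$ & $O(1)$ versus $\Omega(N^{1/3})$ for some $F$ & at least $2^{\Omega(t)}$\\
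$\Delta=1$ & $O(1)$ versus $\Omega(N^{1/3})$ for some $F$ & polynomial iff $1-\Delta_q\le q^{-\Omega(1)}$\\
\bottomrule
\end{tabular}
\caption{Classification of fixed bitwise oracle models. Constants depend on the model.}
\label{tab:classes}
\end{table}

A testing problem for Boolean functions is a partial function of the truth table, so these theorems apply to property testing. In a memoryless model with $\Delta>0$, every property with a constant-query standard quantum tester keeps a constant-query tester. In a model with $\Delta=0$, every classical testing lower bound holds, including the $\Omega(k\log k)$ bound for Boolean $k$-juntas on sufficiently many variables~\cite{Sag18}.

Finally, we classify two families that contain the phase mask of~\cite{BGY26}.

\begin{theorem}[Masked oracles, informal version of Theorems~\ref{thm:phase} and~\ref{thm:group}]\label{thm:main-masks}
\leavevmode
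\begin{enumerate}[label=(\roman*)]
\item Let $E$ be a nonempty closed subset of the unit circle with normalized measure $\lambda$, and let $Z$ be the Pauli matrix. The model $\calK_b=\{zZ^b\colon z\in E\}$ has $\Delta=\cos(\pi\lambda/(1+\lambda))$.
\item Let $G$ be a compact group of $d\times d$ unitaries and let $U_0,U_1$ be $d\times d$ unitaries. The model $\calK_b=\{gU_b\colon g\in G\}$ has either no speedup or polynomial overhead.
\end{enumerate}
\end{theorem}

By part~(i), every bias in $[0,1]$ occurs. Excluding any small arc of phases restores an exponential speedup. On the other hand, phase errors that range over any small arc force exponential overhead.

Our results concern queries only, and the classical simulator need not be time efficient. They do not cover boxes that share a memory, or oracles that change the address register. In the middle class, they do not decide whether a given polynomial speedup survives.

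\subsection{Technical overview}

\subsubsection{From matched moments to classical queries}

The return amplitude of a circuit is a linear function of the \emph{moments} of the box. These are expectations, in the initial memory state, of products of its matrix entries. No adjoints appear in these products. Two boxes can therefore have equal moments and still be easy to tell apart.

Suppose that the boxes for $0$ and $1$ have equal moments. Split the state of an algorithm according to the set $D$ of addresses whose memory has left its initial state. An address outside $D$ contributes only a moment, so the weight of this component depends only on $f|_D$. A query at $x$ moves weight only between $D\setminus\{x\}$ and $D\cup\{x\}$. A classical algorithm can thus maintain an exact sample of $D$. At each step it samples $x$, reads $f(x)$, and resamples whether $x$ belongs to $D$.

\subsubsection{From small bias to matched moments}

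A general model comes with no distribution over boxes. If its bias is small, the minimax theorem gives mixtures of boxes whose return amplitudes nearly agree for every circuit. Near agreement does not suffice for the simulation, since each of the $N$ addresses could contribute an error.

We remove the error before simulating. A duality argument writes the difference of the two moment sequences as a small multiple of a product of contractions. From this product we build artificial boxes whose moments cancel the difference exactly. They are substituted at each address with small probability, and a hybrid argument shows that $q$ queries rarely notice them. The resulting bound is independent of $N$ and of the dimension.

\subsubsection{From positive bias to an exponential speedup}

Running a circuit of positive bias in superposition prepares a state that has constant overlap with the ideal phase state. The rest of this state is under adversarial control. We use a variant of Simon's problem~\cite{Sim97} in which a second table marks the useful Fourier samples. A sample can then be checked, so constant overlap is enough.

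\subsubsection{Overhead lower bounds via an XOR lemma}

Replace each input bit by $L$ bits whose parity equals it, and regard their boxes as one large box. We prove that its bias is at most $\Delta_q^L$. A circuit may interleave calls to the $L$ parts in superposition. Our product of contractions handles this because it assigns an operator to every time step, including the steps at which a box is idle. Taking $L=O(\log q/(1-\Delta_q))$ makes the large box classically simulable for $q$ queries. A standard quantum algorithm slows down only by a factor $O(L)$.

\subsection{Related work}

\paragraph{Forward-only access.}
The closest prior result is the exact classicalization theorem of~\cite{BGY26}, which builds on the histogram expansion of~\cite{TW25}. It treats uniform phases and averages over independent labels. We recover it in Section~\ref{subsec:exact}. Elbassioni, Gajjala, and Ray~\cite{EGR26} show that random garbage removes the speedup for Simon's problem under forward erasing queries. Goldin~\cite{Gol26} simulates forward queries to a random state-preparation unitary by copies of the state, with an error that depends on the dimension. Speedups without inverses appear in~\cite{HRY25,WCC26}, in models that are not bitwise. The adversary bound of~\cite{BY23} expresses forward-only complexity through a separate optimization for each problem. We know of no earlier necessary and sufficient condition, for a general class of oracles, for a speedup to exist.

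\paragraph{Noisy and randomized oracles.}
Regev and Schiff~\cite{RS08} show that a faulty oracle removes the speedup for search. Harrow and Rosenbaum~\cite{HR14} characterize when queries to an oracle with internal randomness give no information. Chen, Cotler, Huang, and Li~\cite{CCHL23} give oracle separations that place noisy circuits strictly between classical and quantum computation. Our middle class has a similar position, although our algorithms are noiseless and only the oracle is imperfect.

\paragraph{Techniques.}
The set $D$ is analogous to the database of a compressed oracle~\cite{Zha19}. Our resampling step follows the gate-by-gate sampler of Bravyi, Gosset, and Liu~\cite{BGL22}. The link between query algorithms and completely bounded forms is due to Arunachalam, Bri\"et, and Palazuelos~\cite{ABP19}, and rests on~\cite{CS87}. Lemma~\ref{lem:factorization} is an instance of the self-duality of the Haagerup tensor product~\cite{ER91}. XOR lemmas are obtained from tensor products of dual solutions in~\cite{CSUU08,LR13}. The overlap argument in Section~\ref{sec:speedup} follows~\cite{AC02}. The amplification for group masks is related to interaction-free queries~\cite{LL16}.

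\subsection{Organization}
Section~\ref{sec:prelim} defines the models and the bias. Section~\ref{sec:duality} gives the dual description of the bias, and Section~\ref{sec:simulation} gives the classical simulations. Section~\ref{sec:speedup} completes the zero--one law. Section~\ref{sec:overhead} bounds the overhead from both sides. Section~\ref{sec:masks} treats masked oracles.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Write $[N]=\{1,\ldots,N\}$, and write $\T$ for the complex unit circle. Inner products are conjugate linear in the first argument. A contraction is an operator of norm at most one. A partial Boolean function is a map from a subset of $\{0,1\}^N$ to $\{0,1\}$. Query complexities count worst-case queries and allow error $1/3$. The function $F\circ\XOR_L$ takes $N$ blocks of $L$ bits and applies $F$ to their parities.

\subsection{Access models}

\begin{definition}[Box]
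A \emph{box of width $d$} is a triple $B=(\calE,\xi,W)$. Here $\calE$ is a separable Hilbert space called the memory, $\xi\in\calE$ is a unit vector, and $W$ is an isometry from $\C^d\ot\calE$ to itself. The box is \emph{memoryless} if $\calE=\C$.
\end{definition}

An \emph{oracle} is a list of boxes $B_x=(\calE_x,\xi_x,W^{(x)})$ of equal width, one for each $x\in[N]$. An algorithm holds an address register with basis $\{0\}\cup[N]$, a target register $\C^d$, and a finite-dimensional workspace. Let $A_x$ project onto address $x$. A query applies the isometry
\[
O=A_0+\sum_{x\in[N]}A_x\ot W^{(x)},
\]
where $W^{(x)}$ acts on the target and on $\calE_x$. Address $0$ is idle, so queries are controlled. A $q$-query algorithm consists of unitaries $V_0,\ldots,V_q$ on its own registers. Its states are
\[
\psi_0=V_0\ket0\ot\bigotimes_x\xi_x,\qquad \psi_t=V_tO\psi_{t-1}\quad(1\le t\le q).
\]
It ends with a projective measurement $(\Lambda_y)_y$ on its own registers. Intermediate measurements and early stopping are covered by deferring measurements and idling.

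\begin{definition}[Bitwise oracle model]\label{def:model}
A \emph{bitwise oracle model} is a pair $\calM=(\calK_0,\calK_1)$ of nonempty sets of boxes of a common width. An \emph{oracle for $f\in\{0,1\}^N$} is any oracle with $B_x\in\calK_{f(x)}$ for all $x$. We define $Q_\calM(F)$ as the least number of queries of an algorithm that outputs $F(f)$ with probability at least $2/3$, for every $f$ in the domain of $F$ and every oracle for $f$. It is infinite if no such algorithm exists.
\end{definition}

The standard model has $d=1$ and $\calK_b=\{(-1)^b\}$. A subroutine with garbage is modeled by unitaries $U$ for which measuring one qubit of $U\ket0$ reveals the bit. Access to several operations is modeled by a direct sum, such as $U\oplus U^\dagger$ or $U\oplus U^{\mathsf T}$. The memory can hold randomness, noise, or a record of earlier calls to the box.

Given finitely many boxes $(\calE_i,\xi_i,W_i)$ and probabilities $p_i$, their \emph{mixture} is the box
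\[
\Bigl(\bigoplus_i\calE_i,\ \bigoplus_i\sqrt{p_i}\,\xi_i,\ \bigoplus_iW_i\Bigr).
\]
Placing a mixture at an address gives the same output distribution as drawing one of its components in advance, independently of the other addresses. An algorithm that is correct in $\calM$ therefore stays correct when $B_x$ is a mixture of boxes from $\calK_{f(x)}$.

\subsection{Return amplitudes}

\begin{definition}[Uncomputation bias]
A \emph{$q$-call circuit} $C$ is a $q$-query algorithm with $N=1$ and no final measurement. Its \emph{return amplitude} on $B=(\calE,\xi,W)$ is $\alpha_C(B)=\langle\ket0\ot\xi,\psi_q\rangle$. Its \emph{bias} in $\calM$ is
\[
\inf_{B_0\in\calK_0,\,B_1\in\calK_1}\frac12\Real\bigl(\alpha_C(B_0)-\alpha_C(B_1)\bigr).
\]
Let $\Delta_q(\calM)$ be the supremum of the bias over $q$-call circuits, and let $\Delta(\calM)=\sup_q\Delta_q(\calM)$.
\end{definition}

Idle calls show that $0\le\Delta_q\le\Delta_{q+1}\le1$. If $C$ has bias at least $\beta$, then there is a real threshold $\tau$ such that
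\begin{equation}\label{eq:threshold}
(-1)^b\bigl(\Real\alpha_C(B)-\tau\bigr)\ge\beta\qquad\text{for all }b\in\{0,1\}\text{ and }B\in\calK_b .
\end{equation}

An algorithm can run $C$ on the box $B_x$, coherently in a register that holds $x$, using $q$ queries. It keeps the registers of $C$ as ancillas. For each call, it copies $x$ into the address register if $C$ is not idle, makes the query, and erases the copy. In the same way, a run of $C$ can be controlled by a qubit.

\begin{fact}[Generalized quantum signal processing {\cite{MW24}}]\label{fact:gqsp}
Let $r$ be a polynomial of degree at most $m$ with $\abs r\le1$ on $\T$. There are $2\times2$ unitaries $R_0,\ldots,R_m$ such that
\[
r(z)=\bra0R_m\operatorname{diag}(1,z)R_{m-1}\cdots R_1\operatorname{diag}(1,z)R_0\ket0\qquad\text{for all }z\in\T.
\]
\end{fact}

\begin{lemma}[Polynomials of return amplitudes]\label{lem:calculus}
Let $C$ be a $q$-call circuit and let $r$ be as in Fact~\ref{fact:gqsp}. There is a $qm$-call circuit whose return amplitude is $r(\alpha_C(B))$ for every memoryless box $B$.
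\end{lemma}

\begin{proof}
Run $C$ on fresh ancillas under the control of a qubit. After these ancillas are projected onto $\ket0$, the effect on the control is $\operatorname{diag}(1,\alpha_C(B))$. Interleave $m$ such runs with $R_0,\ldots,R_m$. Both sides of the identity in Fact~\ref{fact:gqsp} are polynomials, so it holds at $z=\alpha_C(B)$.
\end{proof}

\section{Moments and Duality}\label{sec:duality}

Fix $q\ge1$. Let $\Gamma=[d]\times[d]$ and $\Gamma_*=\Gamma\cup\{*\}$. For a box $B=(\calE,\xi,W)$, write $W=\sum_{i,j}\ketbra ij\ot W_{(i,j)}$ and set $W_*=I$. For a word $w=(w_1,\ldots,w_t)$ over $\Gamma_*$, define
\[
W_w=W_{w_t}\cdots W_{w_1},\qquad m_B(w)=\langle\xi,W_w\xi\rangle .
\]
We call $m_B(w)$ a \emph{moment}, and regard $m_B$ as a tensor indexed by $\Gamma_*^q$. Since the letter $*$ can be deleted, this tensor lists the moments of all words over $\Gamma$ of length at most $q$. The moments of a mixture are the averages of the moments of its components.

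For $N=1$, a query is $O=\sum_{\gamma\in\Gamma_*}E_\gamma\ot W_\gamma$, where $E_*=A_0$ and $E_{(i,j)}=A_1\ot\ketbra ij$. For tensors $c$ and $m$, write $c\cdot m=\sum_wc(w)m(w)$. Expanding the queries gives
\[
\alpha_C(B)=c_C\cdot m_B,\qquad c_C(w)=\bra0V_qE_{w_q}V_{q-1}\cdots V_1E_{w_1}V_0\ket0 .
\]
Let $\calC$ be the set of tensors $c_C$ of all $q$-call circuits.

\begin{definition}[Sequential tensors]\label{def:sequential}
A tensor $\mu$ indexed by $\Gamma_*^q$ is \emph{sequential} if
\[
\mu(w)=\langle v,X^{(q)}_{w_q}\cdots X^{(1)}_{w_1}u\rangle\qquad\text{for all }w\in\Gamma_*^q .
\]
Here $u,v$ are vectors of norm at most one in a finite-dimensional Hilbert space $\calH$. For every $t$, both $X^{(t)}_*$ and $\sum_{i,j}\ketbra ij\ot X^{(t)}_{(i,j)}$ must be contractions. Let $\calS$ be the set of sequential tensors.
\end{definition}

\begin{fact}[Christensen--Sinclair factorization {\cite{CS87}, see also~\cite{ABP19}}]\label{fact:cs}
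Let $\mathfrak A$ be a finite-dimensional $C^*$-algebra with basis $(e_\gamma)_\gamma$, and let $c(w)$ be complex numbers indexed by words of length $q$. Suppose that
\[
\Bigl\lVert\sum_wc(w)X^{(q)}_{w_q}\cdots X^{(1)}_{w_1}\Bigr\rVert\le1
\]
for all square matrices $X^{(t)}_\gamma$ of any common size such that $\norm{\sum_\gamma e_\gamma\ot X_\gamma^{(t)}}\le1$ for every $t$. Then there are $*$-representations $\pi_t$ of $\mathfrak A$ on Hilbert spaces $\calH_t$ for $t\in[q]$, and contractions $S_t\colon\calH_t\to\calH_{t+1}$ with $\calH_0=\calH_{q+1}=\C$, such that
\[
c(w)=S_q\pi_q(e_{w_q})S_{q-1}\cdots S_1\pi_1(e_{w_1})S_0\qquad\text{for all }w .
\]
\end{fact}

\begin{lemma}[Circuits and sequential tensors are dual]\label{lem:factorization}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item A tensor $c$ lies in $\calC$ if and only if $\abs{c\cdot\mu}\le1$ for all $\mu\in\calS$.
\item A tensor $\mu$ lies in $\calS$ if and only if $\abs{c\cdot\mu}\le1$ for all $c\in\calC$.
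\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu\in\calS$. Each operator $O_t=\sum_\gamma E_\gamma\ot X_\gamma^{(t)}$ is a direct sum of two contractions. Hence
\[
\abs{c_C\cdot\mu}=\abs*{\bigl\langle\ket0\ot v,\ V_qO_qV_{q-1}\cdots O_1V_0(\ket0\ot u)\bigr\rangle}\le1 .
\]
This proves the forward direction of both parts.

\step{Converse of (i).}
Suppose that $\abs{c\cdot\mu}\le1$ on $\calS$. This is the hypothesis of Fact~\ref{fact:cs} for $\mathfrak A=\C\oplus\C^{d\times d}$, where $e_*$ is the unit of the first summand and $e_{(i,j)}=\ketbra ij$. Take the resulting factorization. For $t=1,\ldots,q$ in turn, replace $\calH_t$ by the span of $\pi_t(\mathfrak A)S_{t-1}\calH_{t-1}$ and compress the adjacent contractions. This does not change $c$. It makes each $\pi_t$ finite-dimensional and unital.

Such a representation is a direct sum of copies of the two irreducible representations of $\mathfrak A$. It therefore embeds into the representation $e_\gamma\mapsto E_\gamma$ when the workspace is large enough. Absorbing the embeddings into the contractions gives
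\[
c(w)=\bra0S'_qE_{w_q}S'_{q-1}\cdots E_{w_1}S'_0\ket0
\]
for contractions $S'_t$ on the registers of a circuit. Write each $S'_t$ as the upper left block of a unitary $V_t$ that uses its own additional qubit. The resulting circuit has tensor $c$.

\step{Converse of (ii).}
The set $\calS$ is closed under multiplication by unit scalars, and direct sums show that it is convex. In Definition~\ref{def:sequential}, we may compress to the span of the vectors $X^{(t)}_{w_t}\cdots X^{(1)}_{w_1}u$ with $0\le t\le q$. Its dimension is bounded in terms of $d$ and $q$, so $\calS$ is compact. If $\mu\notin\calS$, a separating hyperplane thus gives a tensor $c$ with $\abs{c\cdot\mu}>1$ and $\abs{c\cdot\mu'}\le1$ for all $\mu'\in\calS$. By part~(i), $c\in\calC$.
\end{proof}

Call $\delta>0$ \emph{feasible} for $\calM$ if there are mixtures $\bar B_0$ of boxes from $\calK_0$ and $\bar B_1$ of boxes from $\calK_1$ such that $(m_{\bar B_0}-m_{\bar B_1})/(2\delta)$ is sequential.

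\begin{lemma}[Dual form of the bias]\label{lem:dual}
Every $\delta>\Delta_q(\calM)$ is feasible, and every feasible $\delta$ satisfies $\delta\ge\Delta_q(\calM)$.
\end{lemma}

\begin{proof}
The set $\calC$ is bounded. By Lemma~\ref{lem:factorization}(i), it is also closed, convex, and invariant under unit scalars. The set $\calD$ of all tensors $(m_{\bar B_0}-m_{\bar B_1})/2$ is convex and bounded. Passing to mixtures does not change the infimum of a linear function. The minimax theorem therefore gives
\[
\Delta_q=\max_{c\in\calC}\inf_{\mu\in\calD}\Real(c\cdot\mu)=\inf_{\mu\in\calD}\max_{c\in\calC}\abs{c\cdot\mu}.
\]
Now apply Lemma~\ref{lem:factorization}(ii).
\end{proof}

\section{Classical Simulation}\label{sec:simulation}

We first simulate boxes with equal moments. We then reduce models of small bias to that case.

\subsection{Exact simulation from matched moments}\label{subsec:exact}

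\begin{theorem}[Exact simulation]\label{thm:exact}
Let $\Sigma$ be a finite alphabet. Let $(B_a)_{a\in\Sigma}$ be boxes of equal width whose moments agree on all words of length at most $q$. For every $q$-query algorithm $\calA$, there is a classical randomized algorithm that makes at most $q$ queries to $f\in\Sigma^N$ and has the following property. For every $f$, its output distribution equals that of $\calA$ on the oracle $(B_{f(x)})_{x\in[N]}$.
\end{theorem}

Fix $\calA$. For an input $f$, let $P_x$ project the memory at $x$ onto its initial vector. For $D\subseteq[N]$, define
\[
\Pi_D=\prod_{x\in D}(I-P_x)\prod_{x\notin D}P_x .
\]
These projectors are mutually orthogonal and sum to the identity. They commute with every operator on the registers of $\calA$.

\begin{lemma}[Locality]\label{lem:locality}
Assume the hypothesis of Theorem~\ref{thm:exact}. Let $\varphi$ be one of the states $\psi_t$ or $O\psi_{t-1}$, where $t\le q$. For every projector $\Lambda$ on the registers of $\calA$, the number $\norm{\Lambda\Pi_D\varphi}^2$ depends on $f$ only through $f|_D$.
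\end{lemma}

\begin{proof}
Expanding every query into addresses and matrix entries gives a finite sum
\[
\varphi=\sum_\sigma z_\sigma\ot\bigotimes_{x\in[N]}W^{(x)}_{w(\sigma,x)}\xi_x .
\]
The vectors $z_\sigma$ and the words $w(\sigma,x)$ do not depend on $f$, and each word has length at most $q$. Let $m$ be the common moment function. Then
\[
\Lambda\Pi_D\varphi=\Biggl(\sum_\sigma\prod_{x\notin D}m(w(\sigma,x))\ \Lambda z_\sigma\ot\bigotimes_{x\in D}(I-P_x)W^{(x)}_{w(\sigma,x)}\xi_x\Biggr)\ot\bigotimes_{x\notin D}\xi_x .
\]
The first factor is determined by $f|_D$, and the second is a unit vector.
\end{proof}

For $x\in\{0\}\cup[N]$, define
\[
p_t(D)=\norm{\Pi_D\psi_t}^2,\qquad
a_t(D,x)=\norm{A_x\Pi_D\psi_{t-1}}^2,\qquad
b_t(D,x)=\norm{A_x\Pi_DO\psi_{t-1}}^2 .
\]
Since $V_t$ commutes with $\Pi_D$, we have
\begin{equation}\label{eq:marginals}
\sum_xa_t(D,x)=p_{t-1}(D),\qquad\sum_xb_t(D,x)=p_t(D).
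\end{equation}

\begin{lemma}[Conservation]\label{lem:conservation}
We have $a_t(D,0)=b_t(D,0)$. For $x\in[N]\setminus D$,
\[
a_t(D,x)+a_t(D\cup\{x\},x)=b_t(D,x)+b_t(D\cup\{x\},x).
\]
\end{lemma}

\begin{proof}
The query preserves the address and is the identity on address $0$. On address $x$, it acts only on the target and the memory at $x$. The projector $\Pi_D+\Pi_{D\cup\{x\}}$ acts trivially on both. Thus $A_x(\Pi_D+\Pi_{D\cup\{x\}})$ commutes with $O$. The claim follows because $O$ is an isometry.
\end{proof}

Algorithm~\ref{alg:simulate} describes the simulator.

\begin{algorithm}[ht]
\caption{\textsc{Simulate}$(\calA;f)$}\label{alg:simulate}
\begin{algorithmic}[1]
\Require A $q$-query algorithm $\calA$, the boxes $(B_a)_{a\in\Sigma}$, and classical queries to $f$
\Ensure An outcome $y$ of $\calA$
\State $D\gets\varnothing$
\For{$t=1,\ldots,q$}
\State Draw $x\in\{0\}\cup[N]$ with probability $a_t(D,x)/p_{t-1}(D)$
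\If{$x\ne0$}
\State Query $f(x)$
\State Draw $D'\in\{D\setminus\{x\},\,D\cup\{x\}\}$ with probability proportional to $b_t(D',x)$
\State $D\gets D'$
\EndIf
\EndFor
\State \Return $y$ with probability $\norm{\Lambda_y\Pi_D\psi_q}^2/p_q(D)$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Query complexity.}
Every element of $D$ has been queried. By Lemma~\ref{lem:locality}, each probability in Algorithm~\ref{alg:simulate} is determined by values of $f$ that have already been read. Each round makes at most one query.

\step{Correctness.}
Fix $f$, and let $D_t$ be the set after round $t$. We prove by induction that $D_t$ has law $p_t$. This holds for $t=0$ because $p_0(\varnothing)=1$. If it holds for $t-1$, then $(D_{t-1},x)$ has law $a_t$ by~\eqref{eq:marginals}. Fix an address $x\ne0$ and a set $D$ not containing it. By Lemma~\ref{lem:conservation}, the simulator draws $x$ while $D_{t-1}\in\{D,D\cup\{x\}\}$ with probability $b_t(D,x)+b_t(D\cup\{x\},x)$. It then splits this probability in proportion to the two summands. Together with $a_t(D,0)=b_t(D,0)$, this shows that $(D_t,x)$ has law $b_t$. By~\eqref{eq:marginals}, $D_t$ has law $p_t$. In particular, a zero denominator is met with probability zero.

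The simulator outputs $y$ with probability $\sum_D\norm{\Lambda_y\Pi_D\psi_q}^2=\norm{\Lambda_y\psi_q}^2$, as required.
\end{proof}

To recover the classicalization theorem of~\cite{BGY26}, let $B_a$ apply $zU_a$, where $U_a$ is a fixed unitary and $z$ is a uniform phase stored in the memory $L^2(\T)$. The moments of all nonempty words over $\Gamma$ vanish, so Theorem~\ref{thm:exact} applies. If the entries of $f$ are independent samples from a distribution, then the simulator reads at most $q$ such samples.

\subsection{Simulation from small bias}

\begin{theorem}[Robust simulation]\label{thm:robust}
Let $\calM$ be a bitwise oracle model, let $q\ge1$, and let $\delta>\Delta_q(\calM)$. There are mixtures $\bar B_b$ of boxes from $\calK_b$ with the following property. For every $N$ and every $q$-query algorithm $\calA$, there is a classical algorithm with at most $q$ queries whose output distribution on every $f\in\{0,1\}^N$ is within total-variation distance $\sqrt{8q^3\delta}$ of that of $\calA$ on $(\bar B_{f(x)})_x$.
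\end{theorem}

The main step is to realize a sequential tensor, up to a scalar, by a box.

\begin{lemma}[Correction boxes]\label{lem:correction}
Let $\mu$ be sequential. There is a box $G$ such that, for every $\ell\in[q]$ and $w\in\Gamma^\ell$,
\[
m_G(w)=\frac1{2q}\,\mu(w_1,\ldots,w_\ell,*,\ldots,*).
\]
\end{lemma}

\begin{proof}
Take $\calH$, $u$, $v$, and $X^{(t)}_\gamma$ from Definition~\ref{def:sequential}. Put $v_\ell=(X_*^{(q)}\cdots X_*^{(\ell+1)})^\dagger v$, with $v_q=v$. Then $\norm{v_\ell}\le1$, and
\[
\mu(w_1,\ldots,w_\ell,*,\ldots,*)=\langle v_\ell,X^{(\ell)}_{w_\ell}\cdots X^{(1)}_{w_1}u\rangle .
\]

\step{Removing the dependence on time.}
Let $\calF=(\calH\ot\C^{q+1})\oplus\C$, where $\C^{q+1}$ is a clock with values $0,\ldots,q$. For $\gamma\in\Gamma$, define
\[
Y_\gamma=\Bigl(\sum_{t=1}^qX_\gamma^{(t)}\ot\ketbra t{t-1}\Bigr)\oplus0 .
\]
The terms for different $t$ have orthogonal domains and orthogonal ranges. Hence $Y=\sum_{i,j}\ketbra ij\ot Y_{(i,j)}$ is a contraction. For $\ell\in[q]$, let
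\[
\zeta_\ell=\frac1{\sqrt2}\bigl(u\ot\ket0+v_\ell\ot\ket\ell\bigr)\oplus s_\ell,
\]
where $s_\ell\ge0$ makes $\zeta_\ell$ a unit vector. For a nonempty word $w$ over $\Gamma$, the product $Y_w$ advances the clock by the length of $w$. So $\langle\zeta_\ell,Y_w\zeta_\ell\rangle$ equals $\frac12\mu(w,*,\ldots,*)$ if $w$ has length $\ell$, and equals zero otherwise.

\step{Dilating to an isometry.}
Add a counter with basis $\ket0,\ket1,\ldots$ to the memory, and put
\[
W=Y\ot\ketbra00+\sqrt{I-Y^\dagger Y}\ot\ketbra10+\sum_{n\ge1}I\ot\ketbra{n+1}n .
\]
This is an isometry, and no entry of $W$ returns the counter from a positive value to zero. The box with isometry $W$ and initial vector $\zeta_\ell\ot\ket0$ therefore has moments $\langle\zeta_\ell,Y_w\zeta_\ell\rangle$. Let $G$ be the uniform mixture of these $q$ boxes.
\end{proof}

The next lemma is the hybrid argument of~\cite{BBBV97}.

\begin{lemma}[Rare substitutions]\label{lem:hybrid}
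Suppose that each box of an oracle is independently replaced, with probability $\eta$, by another box. Then the output distribution of a $q$-query algorithm changes by at most $2q\sqrt\eta$ in total variation.
\end{lemma}

\begin{proof}
Give each address the memories of both boxes. For $J\subseteq[N]$, let $O_J$ use the substitute at the addresses in $J$, and let $\psi_t^J$ be the resulting states. Put $A_J=\sum_{x\in J}A_x$. Since $O_J-O_\varnothing=(O_J-O_\varnothing)A_J$, telescoping gives
\[
\norm{\psi_q^J-\psi_q^\varnothing}\le2\sum_{t=0}^{q-1}\norm{A_J\psi_t^\varnothing}.
\]
For the random set $J$, we have $\Ex\norm{A_J\psi_t^\varnothing}^2\le\eta$. The right side thus has expectation at most $2q\sqrt\eta$. The distance between two unit vectors bounds the total-variation distance between their measurement outcomes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
By Lemma~\ref{lem:dual}, there are mixtures $\bar B_0,\bar B_1$ for which $\mu=(m_{\bar B_0}-m_{\bar B_1})/(2\delta)$ is sequential. Apply Lemma~\ref{lem:correction} to $-\mu$ and to $\mu$, obtaining $G_0$ and $G_1$. Let $\eta=2q\delta/(1+2q\delta)$. Let $\widetilde B_b$ be the mixture of $\bar B_b$ and $G_b$ with weights $1-\eta$ and $\eta$. For every nonempty word $w$ over $\Gamma$ of length at most $q$,
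\[
m_{\widetilde B_0}(w)-m_{\widetilde B_1}(w)=\Bigl(2\delta(1-\eta)-\frac\eta q\Bigr)\mu(w,*,\ldots,*)=0 .
\]
The empty word has moment one in both boxes. Theorem~\ref{thm:exact} now simulates $\calA$ exactly on $(\widetilde B_{f(x)})_x$. By Lemma~\ref{lem:hybrid}, this output distribution is within $2q\sqrt\eta\le\sqrt{8q^3\delta}$ of the one on $(\bar B_{f(x)})_x$.
\end{proof}

\begin{corollary}\label{cor:classical}
There is an absolute constant $K$ with the following property. Let $q\ge1$ and $Q_\calM(F)\le q$.
\begin{enumerate}[label=(\roman*)]
\item If $\Delta_q(\calM)=0$, then $R(F)\le q$.
\item If $\Delta_q(\calM)\le1/(2000q^3)$, then $R(F)\le Kq$.
\end{enumerate}
\end{corollary}

\begin{proof}
The quantum algorithm has error at most $1/3$ on mixtures. Theorem~\ref{thm:robust} gives a classical $q$-query algorithm with error at most $1/3+\sqrt{8q^3\delta}$ for every $\delta>\Delta_q$. For~(i), let $\delta\to0$. There are finitely many decision trees of depth $q$ on $N$ bits, so the optimal classical error is attained, and it is at most $1/3$. For~(ii), take $\delta=1/(1152q^3)$. The error is then at most $5/12$, and a majority of constantly many runs reduces it to $1/3$.
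\end{proof}

\section{Exponential Speedups}\label{sec:speedup}

We now show that any positive bias solves the following problem. The tables are repeated because a box with memory may be usable only once.

\begin{problem}[Marked Subspace]\label{prob:subspace}
Fix integers $k,L\ge1$. The input consists of $L$ identical copies of each of two tables $g,h\colon\F_2^{3k}\to\{0,1\}$, so $N=2L\cdot8^k$. It is promised that $g$ is balanced and is constant on the cosets of some $k$-dimensional subspace $H$. Distinguish the following two cases:
\begin{itemize}
\item (YES) $h$ is the indicator of $H^\perp\setminus\{0\}$.
\item (NO) $h$ is identically zero.
\end{itemize}
Write $F_{k,L}$ for this partial function.
\end{problem}

\subsection{Upper bound}

\begin{proposition}\label{prop:speedup-upper}
Suppose that $\Delta_q(\calM)>\beta>0$. There is an integer $L=O(\beta^{-4}\log(2/\beta))$ such that $Q_\calM(F_{k,L})\le2qL$ for every $k$. The implicit constant is absolute.
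\end{proposition}

\begin{proof}
\emph{Algorithm.}
Take a $q$-call circuit $C$ and a threshold $\tau$ satisfying~\eqref{eq:threshold}. Set $r=\ceil{2/\beta^2}$, $m=\ceil{2\beta^{-2}\ln(6r)}$, and $L=rm$. Perform $r$ trials.

A trial prepares the uniform superposition over $x\in\F_2^{3k}$ and runs $C$ on box $x$ of an unused copy of $g$. It applies the Hadamard transform to $x$ and measures, obtaining $s$. It then performs the Hadamard test of $C$ on box $s$ in each of $m$ unused copies of $h$. The test on a box $B$ returns a sign with mean $\Real\alpha_C(B)$. The trial reports $h(s)=1$ if the average sign is below $\tau$, and $h(s)=0$ otherwise. The algorithm accepts if some trial reports $1$. It makes $qr(m+1)\le2qL$ queries.

\step{NO instances.}
Given $s$, the $m$ signs of a trial are independent. By~\eqref{eq:threshold} and Hoeffding's inequality, each report is wrong with probability at most $e^{-m\beta^2/2}\le1/(6r)$. On any input, all reports are therefore correct with probability at least $5/6$. In that event a NO instance is rejected.

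\step{YES instances.}
Let $\ket g=8^{-k/2}\sum_x(-1)^{g(x)}\ket x$. Let $\Phi$ be the product of $\ket g$ with zero ancillas and with the initial memories of the copy in use. The inner product of $\Phi$ with the state just before the Hadamard transform is $\Ex_x[(-1)^{g(x)}\alpha_C(B_x)]$. Since $g$ is balanced, its real part equals
\[
\Ex_x\bigl[(-1)^{g(x)}(\Real\alpha_C(B_x)-\tau)\bigr]\ge\beta .
\]
The Hadamard transform of $\ket g$ is supported on $H^\perp\setminus\{0\}$. Hence $s$ lies in this set with probability at least $\beta^2$. All $r$ trials miss it with probability at most $e^{-2}$. The total error is at most $e^{-2}+1/6<1/3$.
\end{proof}

\subsection{Lower bound}

\begin{proposition}\label{prop:speedup-lower}
For all $k,L\ge1$, we have $R(F_{k,L})>2^k/8$.
\end{proposition}

\begin{proof}
Choose $H$ uniformly, and choose $g$ uniformly among balanced functions on its $4^k$ cosets. Fix a deterministic algorithm with $m\le2^k/8$ queries. The copies are identical, so we may assume that it never repeats a point of either table. Generate $g$ lazily by giving each newly visited coset the next entry of a shuffled balanced list. The list is independent of $H$.

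Consider an ideal execution in which each query to $g$ receives the next entry of the list and each query to $h$ receives zero. This execution is independent of $H$. The YES and NO executions both agree with it unless two of its queries to $g$ differ by an element of $H$, or one of its queries to $h$ lies in $H^\perp\setminus\{0\}$. A fixed nonzero vector lies in $H$ with probability at most $4^{-k}$, and in $H^\perp$ with probability at most $2^{-k}$. The two acceptance probabilities thus differ by at most $m^24^{-k}+m2^{-k}<1/3$. Averaging gives the same bound for randomized algorithms, so none of them has error at most $1/3$.
\end{proof}

\subsection{Proof of the zero--one law}

\begin{theorem}[Zero--one law]\label{thm:zero-one}
Let $\calM$ be a bitwise oracle model.
\begin{enumerate}[label=(\roman*)]
\item If $\Delta(\calM)=0$, then $Q_\calM(F)\ge R(F)$ for every partial Boolean function $F$.
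\item If $\Delta(\calM)>0$, then there is an $L$ such that $Q_\calM(F_{k,L})=O(1)$ and $R(F_{k,L})=\Omega(N^{1/3})$ as $k\to\infty$. The constants depend only on $\calM$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part~(i) is trivial if $Q_\calM(F)$ is zero or infinite. Otherwise it is Corollary~\ref{cor:classical}(i). For part~(ii), fix $q$ and $\beta$ with $\Delta_q>\beta>0$, and apply Propositions~\ref{prop:speedup-upper} and~\ref{prop:speedup-lower} with $N=2L\cdot8^k$.
\end{proof}

\section{The Cost of Standard Queries}\label{sec:overhead}

Recall that $\omega_\calM(t)$ is the supremum of $Q_\calM(F)$ over partial Boolean functions $F$ with $Q(F)\le t$.

\begin{theorem}[Characterization of the overhead]\label{thm:overhead}
Let $\calM$ be a bitwise oracle model. The following hold as $t\to\infty$, with constants depending only on $\calM$.
\begin{enumerate}[label=(\roman*)]
\item $\omega_\calM(t)\le t^{O(1)}$ if and only if $1-\Delta_q(\calM)=O(q^{-a})$ for some $a>0$.
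\item If $\Delta(\calM)<1$, then $\omega_\calM(t)\ge2^{\Omega(t)}$.
\item If all boxes of $\calM$ are memoryless and $\Delta(\calM)>0$, then $\omega_\calM(t)\le2^{O(t\log t)}$.
\end{enumerate}
\end{theorem}

\subsection{Upper bounds}

If $Q(F)\le t$, majority voting gives a standard algorithm for $F$ with $s=O(t)$ queries and error at most $1/6$. Both upper bounds simulate this algorithm one query at a time.

\begin{proposition}\label{prop:clean}
There is an absolute constant $c>0$ such that, for all $t\ge1$, if $\Delta_q(\calM)>1-c/t^2$, then $\omega_\calM(t)=O(qt)$.
\end{proposition}

\begin{proof}
Put $\eps=1/(12s)^2$. For small enough $c$, there is a $q$-call circuit $C$ of bias at least $1-\eps$. Return amplitudes have modulus at most one, so $(-1)^b\Real\alpha_C(B)\ge1-2\eps$ for every $B\in\calK_b$. The final state of $C$ is therefore within $2\sqrt\eps$ of $(-1)^b\ket0\ot\xi$.

Replace each standard query by a run of $C$ on the addressed box, doing nothing on the idle address. Different addresses give orthogonal error vectors. The replacement thus has error at most $2\sqrt\eps$ on every state with zero ancillas and initial memories. The ideal execution visits only such states. By telescoping, the final states differ by at most $2s\sqrt\eps=1/6$.
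\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overhead}(iii)]
Fix $C$, $\tau$, and $\beta>0$ satisfying~\eqref{eq:threshold}. For $B\in\calK_b$, the amplitude $\alpha_C(B)$ lies in
\[
\Omega_b=\{z\in\C\colon\abs z\le1,\ (-1)^b(\Real z-\tau)\ge\beta\}.
\]

\step{Approximating the sign.}
The sets $\Omega_0,\Omega_1$ are disjoint, compact, and convex, so their union has connected complement. By Runge's theorem, there is a polynomial $p_0$ with $\abs{p_0-b}\le1/10$ on $\Omega_b$. For odd $m$, put
\[
p=1-2\sum_{j>m/2}\binom mjp_0^j(1-p_0)^{m-j}.
\]
On $\Omega_0$, the sum has modulus at most $2^m(0.11)^{m/2}=(0.44)^{m/2}$. By symmetry, $\abs{p-(-1)^b}\le\eps$ on $\Omega_b$ for both $b$, where $\eps=2(0.44)^{m/2}$. Choose $m=O(\log t)$ so that $(1+\eps)^s-1\le1/50$. Let $M=\max\{1,\max_\T\abs p\}$. Then $M\le2^{O(m)}=t^{O(1)}$. By Lemma~\ref{lem:calculus}, $p(\alpha_C(B))/M$ is the return amplitude of a circuit with $O(\log t)$ calls.

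\step{Postselection.}
Replace each standard query by a run of this circuit on fresh ancillas. On the idle address, use a fixed rotation with return amplitude $1/M$. At the end, measure all these ancillas, and call the attempt successful if they are all zero. The successful component is $M^{-s}\varphi$, where $\varphi$ is within $(1+\eps)^s-1\le1/50$ of the ideal final state. An attempt thus succeeds with probability at least $M^{-2s}/2$. Given success, its error is at most $1/6+1/25$.

The boxes have no memory, so attempts are independent. Among $O(M^{2s})=2^{O(t\log t)}$ attempts, one succeeds with probability at least $9/10$. Returning the answer of the first successful attempt gives error less than $1/3$.
\end{proof}

For every $\eps>0$, there are partial functions with $Q(F)=O(1)$ and $R(F)=\Omega(N^{1-\eps})$~\cite{BS21,SSW21}. For memoryless models, part~(iii) therefore improves the exponent $1/3$ in the zero--one law to $1-\eps$.

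\subsection{Lower bound}

Given boxes $B_1,\ldots,B_L$ of width $d$, their \emph{bundle} is a box of width $Ld$. Its memory and initial vector are the tensor products of theirs, and its isometry is $\sum_{l\in[L]}\ketbra ll\ot W^{(l)}$. Let $\calM^{\oplus L}$ be the model whose boxes for $b$ are the bundles with $B_l\in\calK_{b_l}$ and $b_1\oplus\cdots\oplus b_L=b$. Moving the index $l$ from the address to the target shows that
\begin{equation}\label{eq:bundle}
Q_{\calM^{\oplus L}}(F)\le Q_\calM(F\circ\XOR_L).
\end{equation}

\begin{theorem}[Perfect XOR lemma]\label{thm:xor}
For every bitwise oracle model $\calM$ and all $q,L\ge1$,
\[
\Delta_q(\calM^{\oplus L})\le\Delta_q(\calM)^L .
\]
\end{theorem}

\begin{proof}
Let $\delta>\Delta_q(\calM)$. By Lemma~\ref{lem:dual}, there are mixtures with moments $m_0,m_1$ such that $\mu=(m_0-m_1)/(2\delta)$ is sequential. For $b\in\{0,1\}$, draw $(b_1,\ldots,b_L)$ uniformly among strings of parity $b$. Then draw each $B_l$ independently from the mixture for $b_l$. This defines a mixture of boxes of $\calM^{\oplus L}$. Let $\widehat m_b$ be its moments.

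\step{The difference of moments.}
A letter for a bundle is $*$ or a pair $((l,i),(l',j))$. A word containing a letter with $l\ne l'$ has moment zero. For any other word $w$ of length $q$, define $w^{(l)}\in\Gamma_*^q$ as follows. Replace each letter $((l,i),(l,j))$ by $(i,j)$, and every other letter by $*$. Entries of different boxes act on different tensor factors, so
\[
\frac{\widehat m_0(w)-\widehat m_1(w)}2
=2^{-L}\sum_{b_1,\ldots,b_L}\prod_{l=1}^L(-1)^{b_l}m_{b_l}(w^{(l)})
=\delta^L\prod_{l=1}^L\mu(w^{(l)}).
\]

\step{A sequential factorization.}
Let $u,v,X^{(t)}_\gamma$ represent $\mu$ as in Definition~\ref{def:sequential}. Use the vectors $u^{\ot L}$ and $v^{\ot L}$, and the operators
\[
\widehat X^{(t)}_*=\bigl(X^{(t)}_*\bigr)^{\ot L},\qquad
\widehat X^{(t)}_{((l,i),(l,j))}=\bigl(X_*^{(t)}\bigr)^{\ot(l-1)}\ot X^{(t)}_{(i,j)}\ot\bigl(X_*^{(t)}\bigr)^{\ot(L-l)} .
\]
Set the operators with $l\ne l'$ to zero. For each $t$, the resulting block matrix is a direct sum, over $l$, of tensor products of contractions. It is therefore a contraction, as is $\widehat X^{(t)}_*$. These data represent $(\widehat m_0-\widehat m_1)/(2\delta^L)$, so $\delta^L$ is feasible for $\calM^{\oplus L}$. Apply Lemma~\ref{lem:dual} and let $\delta$ decrease to $\Delta_q(\calM)$.
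\end{proof}

\begin{proposition}\label{prop:overhead-lower}
There is an absolute constant $c'$ such that, if $q\ge2$ and $\Delta_q(\calM)<1$, then
\[
\omega_\calM\Bigl(\frac{c'\log q}{1-\Delta_q(\calM)}\Bigr)>q .
\]
\end{proposition}

\begin{proof}
Let $L=\ceil{\ln(2000q^3)/(1-\Delta_q(\calM))}$. By Theorem~\ref{thm:xor}, $\Delta_q(\calM^{\oplus L})\le1/(2000q^3)$. Apply Theorem~\ref{thm:zero-one}(ii) to the standard model. It gives a partial function $F$ with $R(F)>Kq$ and with $Q(F)$ bounded by an absolute constant, where $K$ is the constant of Corollary~\ref{cor:classical}. Part~(ii) of that corollary and~\eqref{eq:bundle} give $Q_\calM(F\circ\XOR_L)>q$. A standard query to the parity of a block costs $L$ standard queries, so $Q(F\circ\XOR_L)=O(L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overhead}(i) and (ii)]
Suppose that $1-\Delta_q=O(q^{-a})$. Then Proposition~\ref{prop:clean} applies with $q=O(t^{2/a})$, so $\omega_\calM(t)=O(t^{1+2/a})$.

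Conversely, suppose that $\omega_\calM(t)=O(t^p)$ for some $p>0$. For every $q\ge2$ with $\Delta_q<1$, Proposition~\ref{prop:overhead-lower} gives $q=O\bigl((\log q/(1-\Delta_q))^p\bigr)$. Hence $1-\Delta_q=O(q^{-1/p}\log q)$, which proves~(i).

If $\Delta<1$, then Proposition~\ref{prop:overhead-lower} and monotonicity give $\omega_\calM(c'\log q/(1-\Delta))>q$ for every $q\ge2$. This proves~(ii).
\end{proof}

\section{Masked Oracles}\label{sec:masks}

The preceding sections reduce the classification of a model to a question about one box. We answer this question for two families of memoryless models.

\subsection{Phase masks}

\begin{theorem}[Bias of a phase mask]\label{thm:phase}
Let $E\subseteq\T$ be nonempty and closed, with normalized Lebesgue measure $\lambda$. Let $Z=\operatorname{diag}(1,-1)$. The model $\calK_b=\{zZ^b\colon z\in E\}$ satisfies
\[
\Delta=\cos\frac{\pi\lambda}{1+\lambda}.
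\]
\end{theorem}

\begin{proof}
For $0<\beta<\pi/2$, define the M\"obius map
\[
\phi_\beta(y)=\frac{e^{i\beta}-y}{e^{-i\beta}-y}.
\]
It sends $e^{i\beta}$, $e^{-i\beta}$, $-1$, $\cos\beta$, and $0$ to $0$, $\infty$, $e^{i\beta}$, $-1$, and $e^{2i\beta}$, respectively. It therefore maps the open unit disc onto the half-plane of arguments in $(\beta,\beta+\pi)$, and the chord $\Real y=\cos\beta$ onto the negative real axis. Let $\theta_\beta(y)\in(\beta,\beta+\pi)$ be the argument of $\phi_\beta(y)$. This function is harmonic in the disc and has $\theta_\beta(0)=2\beta$. Moreover, $\theta_\beta(y)\ge\pi$ exactly when $\Real y\ge\cos\beta$.

\step{Upper bound.}
Let $C$ have positive bias $\delta$, and put $h(z)=(\alpha_C(zI)-\alpha_C(zZ))/2$. This is a polynomial in $z$ with $\abs h\le1$ on $\T$ and $\Real h\ge\delta$ on $E$. Only the all-idle word contributes to the constant term of a return amplitude, so $h(0)=0$. Fix $0<\rho<1$ and choose $\beta$ with $\cos\beta=\rho\delta$. The function $\theta_\beta(\rho h)$ is harmonic on a neighborhood of the closed disc. Its mean over $\T$ equals its value at zero, so
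\[
2\beta\ge\lambda\pi+(1-\lambda)\beta .
\]
Thus $\rho\delta\le\cos(\pi\lambda/(1+\lambda))$. Let $\rho\to1$.

\step{Lower bound.}
We may assume that $\lambda<1$. Fix $\beta$ with $\pi\lambda/(1+\lambda)<\beta<\pi/2$, so that $\lambda\pi+(1-\lambda)\beta<2\beta<\pi$. We first find a real trigonometric polynomial $u$ of mean $2\beta$ such that
\begin{equation}\label{eq:boundary}
\beta<u<\beta+\pi\ \text{ on }\T,\qquad u>\pi\ \text{ on }E .
\end{equation}
Let $\eps>0$ be small. Since $E$ is closed, there is a continuous $\chi\colon\T\to[0,1]$ that equals one on $E$ and has mean at most $\lambda+\eps$. The function $\beta+\eps+(\pi-\beta)\chi$ satisfies~\eqref{eq:boundary} and has mean below $2\beta$. So does any sufficiently close trigonometric approximation. The constant $\pi+\eps$ satisfies~\eqref{eq:boundary} and has mean above $2\beta$. A convex combination of the two gives $u$.

Let $P$ be the polynomial with $\Real P=u$ on $\T$ and $P(0)=2\beta$. By the maximum principle, $\beta<\Real P<\beta+\pi$ on a neighborhood of the closed disc. There the function $h=\phi_\beta^{-1}(e^{iP})$ is analytic and satisfies $\abs h<1$. Also $h(0)=0$, and $\Real h>\cos\beta$ on $E$. A Taylor polynomial of high enough degree has the same properties on the closed disc. Write it as $zr(z)$.

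One call to $zZ^b$ has return amplitude $z$ if the target is $\ket0$, and $(-1)^bz$ if the target is $\ket1$. Apply Lemma~\ref{lem:calculus} with $r$ to the first circuit, and follow it by the second. The return amplitude is $(-1)^bzr(z)$, so the bias is at least $\cos\beta$. Let $\beta$ decrease to $\pi\lambda/(1+\lambda)$.
\end{proof}

A closed set has $\lambda=1$ only if it is the whole circle. So the full mask is the only member of this family with no speedup. Every mask with $0<\lambda<1$ has an exponential speedup, and its overhead lies between $2^{\Omega(t)}$ and $2^{O(t\log t)}$.

\subsection{Group masks}

When the possible masks form a group, the middle class disappears.

\begin{theorem}[Dichotomy for group masks]\label{thm:group}
Let $G$ be a compact group of $d\times d$ unitaries, let $U_0,U_1$ be $d\times d$ unitaries, and let $\calM$ be the model $\calK_b=\{gU_b\colon g\in G\}$. Let $\Theta_n=\int_Gg^{\ot n}\,dg$ be the projector onto the invariant vectors of $(\C^d)^{\ot n}$.
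\begin{enumerate}[label=(\roman*)]
\item If $\Theta_nU_0^{\ot n}=\Theta_nU_1^{\ot n}$ for all $n\ge1$, then $Q_\calM(F)\ge R(F)$ for every $F$.
\item Otherwise, $\omega_\calM$ is polynomially bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
The moments of length $n$ of a memoryless box $U$ are the entries of $U^{\ot n}$. In case~(i), every return amplitude thus has the same Haar average over $\calK_0$ and over $\calK_1$. No circuit has positive bias, and Theorem~\ref{thm:zero-one}(i) applies.

In case~(ii), there are an $n$ and an invariant unit vector $\zeta$ for which the unit vectors $\varphi_b=(U_b^\dagger)^{\ot n}\zeta$ differ. Consider the circuit that prepares $\varphi_0$, calls the box on each tensor factor, and maps $\zeta$ to $\ket0$. Its return amplitude is
\[
\langle\zeta,(gU_b)^{\ot n}\varphi_0\rangle=\langle\varphi_b,\varphi_0\rangle,
\]
which does not depend on $g$. Apply Lemma~\ref{lem:calculus} with the polynomial $(1+z)/2$. We obtain an $n$-call circuit whose return amplitude is $1$ on $\calK_0$ and a fixed number $\kappa$ with $\abs\kappa<1$ on $\calK_1$.

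Let $\sigma$ be the automorphism of the disc with $\sigma(\kappa)=0$ and $\sigma(1)=1$. For $0<\eps<1$, put
\[
\sigma_\eps=\frac{\sigma-(1-\eps)}{1-(1-\eps)\sigma}.
\]
This is an automorphism of the disc with $\sigma_\eps(1)=1$ and $\sigma_\eps(\kappa)=-1+\eps$. Its Lipschitz constant on $\T$ is $O(1/\eps)$. Its $m$th Fej\'er mean $r$ is a polynomial of degree at most $m$ with $\abs r\le1$ on $\T$. The standard estimate for Fej\'er means of Lipschitz functions gives $\abs{r-\sigma_\eps}=O(\log m/(\eps m))$ on $\T$, and hence on the disc. Take $\eps=m^{-1/3}$ and apply Lemma~\ref{lem:calculus} again. This gives $\Delta_{nm}\ge1-O(m^{-1/3})$. Since $\Delta_q$ is nondecreasing, Theorem~\ref{thm:overhead}(i) applies.
\end{proof}

\end{document}
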